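\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wfull}{W^{\mathrm{full}}}
\newcommand{\Whint}{W^{\mathrm{hint}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Welfare Guarantees for Information Design in Spatial Resource
Competition with Many Independent Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much social welfare a principal can secure, using information
alone, when agents compete for random resources at any number of locations.
The agents at a location share equally a total payoff, which is the resource
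level $\theta_j$ times a concave nondecreasing function of their number.
Moving costs are arbitrary and commonly known, and only the principal sees
the resource levels. For levels that are independent across locations, we
determine up to a universal constant the worst-case fraction of first-best
welfare that is attainable in the principal's preferred equilibrium. It lies
between $\kappa/200$ and $\kappa$, where
$\kappa=\min_j \mathrm{Var}(\sqrt{\theta_j})/\E[\theta_j]$. For binary
resources, each present with probability at most $\bar\mu$, the lower bound
improves to $(1-\bar\mu)/18$. The bounds do not depend on the number of
locations or agents. The lower bounds come from a private signaling
mechanism that is exactly persuasive, runs in polynomial time, and uses only
one sample from the prior. We also show that no positive guarantee depending
only on $\kappa$ is possible if signals are public, if resource levels may be
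arbitrarily correlated, or if signals cannot depend on the moving costs.
\end{abstract}

\section{Introduction}

Drivers choose among neighborhoods, fishers among fishing grounds, and
migrant workers among cities. In each case an agent pays to reach a location
and then shares what is there with everyone else who came. She does not count
the loss that she imposes on them, so a location known to be rich attracts
too many agents. When potential entrants are plentiful, moving costs can
consume almost the entire value of the resource.

The usual remedy is a congestion charge. A platform or a public agency may be
unable to levy one, but it often knows the resource levels better than the
agents do, and it can choose whom to tell. Yang, Iyer and Frazier \cite{yif}
formulated this as a Bayesian persuasion problem and computed the optimal
private mechanism for two locations, only one of which has a resource. In
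most of their numerical examples it comes close to the first-best welfare,
the welfare of a planner who can dictate all moves. They proposed the model
as a step towards large networks, and asked for mechanisms with provable
welfare guarantees there.

A network adds two difficulties. First, agents who are kept away from one
location go elsewhere and may crowd another. Second, recommendations reveal
information about other locations. A driver who is sent to replace a
colleague may infer where the colleague has gone, and follow her. It is
therefore unclear whether information can substitute for prices as the
network grows. We show that it can, up to a factor that depends only on how
uncertain the resources are, provided that they are independent across
locations.

\subsection{Overview of Model and Main Results}

There are $N$ agents and $m$ locations with independent resource levels
$\theta_1,\dots,\theta_m\ge0$. Agent $i$ can stay out and receive zero, or
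move to a location $j$ and receive $\theta_jF_j(n_j)-r_{ij}$, where $n_j$ is
the number of agents there. The costs $r_{ij}\ge 0$ are arbitrary and known,
and $nF_j(n)$ is nondecreasing and concave. As in \cite{yif}, the principal
commits to a signaling mechanism and the agents play the equilibrium she
prefers. Our results are stated in terms of the \emph{dispersion}
\begin{equation}\label{eq:kappa}
\kappa_j=1-\frac{(\E\sqrt{\theta_j})^2}{\E[\theta_j]}
=\frac{\mathrm{Var}(\sqrt{\theta_j})}{\E[\theta_j]},
\qquad \kappa=\min_j\kappa_j ,
\end{equation}
with $\kappa_j=1$ if $\theta_j$ is identically zero. For a binary resource,
$\kappa_j$ is the probability that the resource is absent.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:private}, is a
private mechanism that obtains at least $\kappa/200$ of the first-best
welfare in every instance, and at least $\kappa/18$ for binary resources.
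Following its recommendations is an exact equilibrium. Although there may be
exponentially many states, the mechanism runs in polynomial time, and its
only access to the prior is a single sample. In particular, it approximates
the optimal private mechanism within a constant factor whenever $\kappa$ is
bounded away from zero.

The mechanism pairs each true resource level with a decoy drawn from the
prior. Among the agents who would occupy a location at its higher level, it
lets only a fraction act on which of the two levels is real. These agents are
too few to compete away their advantage, so they earn a rent unless others
crowd the location without knowing its level. We do not try to prevent such
crowding, or to trace how it spreads. Instead we observe that agents who can
afford to enter uninformed must have low costs, and hence do well under full
information. A lottery between this scheme and full information therefore
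performs well in every instance.

Section~\ref{sec:limits} shows that dispersion is the right parameter. For
\emph{every} nonzero product prior there are instances in which no mechanism
obtains more than $\kappa+o(1)$ of the first-best welfare
(Theorem~\ref{thm:upper}). In the same instances, all public mechanisms,
including full and no information, obtain a vanishing fraction. The guarantee
also fails for perfectly correlated resources, and when signals cannot depend
on the costs. It does survive local dependence: for a Markov random field on
a planar graph we lose a factor of at most four, with dispersion measured
conditionally on the other locations (Proposition~\ref{prop:dependent}).

\subsection{Related Work}

We use the framework of Bayesian persuasion \cite{kg} and Bayes correlated
equilibrium \cite{bm}. The closest papers are \cite{yif} and its extension by
Zhou, Nguyen and Xu \cite{znx}. The latter computes optimal mechanisms for
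singleton congestion games in polynomial time when the number of resources is
constant and the states are listed explicitly, and gives hardness results for
many resources. Candogan and Wu \cite{cw} study public signaling on a spatial
network with nonatomic agents and a revenue objective, mainly for
one-dimensional shocks. Castiglioni et al.\ \cite{ccmg} treat congestion games
under the weaker requirement of ex ante obedience. These papers optimize
within a class of mechanisms, whereas we compare with the first best.

The first best is known to be attainable under particular conditions. See
\cite[Proposition~1]{yif} for two locations and \cite{dkm,tt,cac,acc} for
nonatomic routing, where the conditions often involve moments of the
uncertain parameters. Nachbar and Xu \cite{nx} bound the gain from signaling
from above by the price of anarchy. Ferguson, Paccagnan and Marden \cite{fpm}
study the cost of informing agents in coverage games. We are not aware of an
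earlier guarantee for the spatial model that holds for arbitrary moving costs
and any number of locations.

Several of our ingredients are borrowed. Excess entry is classical \cite{mw},
as is the idea that information earns a rent when few agents have it
\cite{gs,ap,wao}. Dughmi and Xu \cite{dx} hide the true state among
polynomially many samples and solve a linear program on the resulting list.
Exchanging each true value with a single sample is a device from prophet
inequalities \cite{akw,rww}. We combine these two ideas using a standard
pairwise independent sample space \cite{lw}. Our linear program maximizes an
interpolation of Rosenthal's potential \cite{rosenthal}, and we round its
solution as in \cite{gkps}. This rounding plays the role of the sampling
procedures in \cite{yif,znx}.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}

Each agent $i\in[N]$ chooses an action $a_i\in\{0,1,\dots,m\}$, where $0$
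means staying out and $j\in[m]$ means moving to location $j$. The
\emph{load} $n_j(a)$ is the number of agents who choose $j$. Given resource
levels $\theta=(\theta_1,\dots,\theta_m)$, agent $i$ receives
\[
u_i(\theta,a)=
\begin{cases}
\theta_jF_j(n_j(a))-r_{ij}, & \text{if } a_i=j\in[m],\\
0, & \text{if } a_i=0.
\end{cases}
\]
The network enters only through the costs $r_{ij}\ge0$, and a large cost makes
a location inaccessible. We put $r_{i0}=0$ and $R_j(n)=nF_j(n)$.

\begin{assumption}\label{as:concave}
For each $j$, we have $F_j(1)>0$, and $R_j$ is nondecreasing and concave on
$\{0,\dots,N\}$.
\end{assumption}

This assumption is in force throughout. It implies that $F_j$ is positive and
nonincreasing. Unlike \cite{yif}, we do not require $F_j$ to be convex. We set
$F_j(0)=F_j(1)$ and $F_j(n)=R_j(N)/n$ for integers $n>N$. We extend $R_j$ to
$[0,\infty)$ by linear interpolation, which keeps it nondecreasing and
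concave.

\subsection{Information structure}

The costs and the functions $F_j$ are common knowledge. The vector $\theta$
is drawn from a common prior $\mu$ with finite support in $[0,\infty)^m$, and
only the principal observes it. Except in
Propositions~\ref{prop:dependent} and~\ref{prop:correlated}, we assume the
following.

\begin{assumption}\label{as:indep}
The resource levels $\theta_1,\dots,\theta_m$ are independent.
\end{assumption}

A \emph{signaling mechanism} is a randomized map from $\theta$ to a profile
of signals, of which each agent sees only her own. It is \emph{public} if all
agents always receive the same signal. The agents know the mechanism, but do
not see its random draws.

In computational statements, the input consists of the rational numbers
$r_{ij}$, $F_j(n)$ and $\theta_j$. The mechanism can sample from $\mu$ and
toss coins with rational biases.

\subsection{Strategies and equilibrium}

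After seeing their signals, the agents move simultaneously and play a
Bayes-Nash equilibrium.

\begin{definition}
A mechanism whose signals are recommended actions $a=(a_1,\dots,a_N)$ is
\emph{persuasive} if, for every agent $i$ and all actions $j,k$,
\begin{equation}\label{eq:obey}
\E\big[\ind\{a_i=j\}\,\big(u_i(\theta,a)-u_i(\theta,(k,a_{-i}))\big)\big]\ge0 .
\end{equation}
\end{definition}

Under a persuasive mechanism, following the recommendations is an
equilibrium, and we evaluate the mechanism at this equilibrium. Conversely,
the actions played in any equilibrium of any mechanism satisfy
\eqref{eq:obey}; see \cite{bm}. The social welfare and the \emph{first-best}
welfare are
\[
W(\theta,a)=\sum_{j=1}^m\theta_jR_j(n_j(a))-\sum_{i=1}^Nr_{ia_i},
\qquad
\OPT=\E\Big[\max_aW(\theta,a)\Big].
\]

\section{Private Signaling Mechanism}\label{sec:private}

We first give a linear program that turns a choice of what each agent may
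know into persuasive recommendations. We then identify the welfare lost under
full information, and choose what the agents may know so as to recover part
of it. The proofs are in Appendix~\ref{ap:proofs}.

\subsection{A linear program for persuasive recommendations}

A \emph{hint system} consists of a finite set $\Omega$ of equally likely
\emph{scenarios}, a resource vector $\theta(\omega)$ for each
$\omega\in\Omega$, and, for each agent $i$, a distribution
$q_i(\cdot\mid\omega)$ on a finite set of \emph{hints}. Hints are never sent.
They only limit how an agent's recommendation may depend on the scenario.

Let $x_{ihj}$ be the probability that agent $i$ is assigned action $j$ when
her hint is $h$, and define
\[
X_{ij}(\omega)=\sum_hq_i(h\mid\omega)\,x_{ihj},\qquad
y_j(\omega)=\sum_iX_{ij}(\omega),\qquad
G_j(y)=\int_0^yF_j(\lceil z\rceil)\,dz .
\]
With the expectation taken over $\omega$, consider the program
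\begin{equation}\label{lp}\tag{LP.1}
\begin{aligned}
\max_{x\ge0}\quad&\E\Big[\sum_{j=1}^m\theta_j(\omega)\,G_j(y_j(\omega))
-\sum_{i,j}r_{ij}X_{ij}(\omega)\Big]\\
\text{s.t.}\quad&\sum_{j=0}^mx_{ihj}=1\quad\text{for all }i,h .
\end{aligned}
\end{equation}
On $[0,N]$, each $G_j$ is the minimum of $N$ affine functions. So \eqref{lp}
is a linear program of size polynomial in $N$, $m$, $|\Omega|$ and the number
of hints.

We round its solution using the following result of \cite{gkps}. Given values
in $[0,1]$ on the edges of a bipartite graph, one can randomly round them to
$\{0,1\}$ in polynomial time, so that each edge keeps its expectation and the
sum at each vertex becomes the floor or the ceiling of the original sum.
Applied to $X(\omega)$, this gives a random action profile $a$ with
\begin{equation}\label{eq:round}
\Pr(a_i=j\mid\omega)=X_{ij}(\omega),\qquad
\lfloor y_j(\omega)\rfloor\le n_j(a)\le\lceil y_j(\omega)\rceil .
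\end{equation}

\begin{lemma}\label{lem:lp}
Let $x$ be an optimal solution of \eqref{lp}.
\begin{enumerate}
\item[(a)] There are numbers $f_j(\omega)$ with
\begin{equation}\label{eq:f}
F_j(\lfloor y_j(\omega)\rfloor+1)\le f_j(\omega)\le F_j(\lceil y_j(\omega)\rceil)
\end{equation}
such that, for the \emph{prices} $v_j=\theta_jf_j$ and $v_0=0$,
\begin{equation}\label{eq:br}
x_{ihj}>0\quad\Longrightarrow\quad
j\in\arg\max_{0\le k\le m}\E\big[q_i(h\mid\omega)(v_k-r_{ik})\big].
\end{equation}
\item[(b)] If $\omega$ is uniform and the state is $\theta(\omega)$, then
recommending a profile that satisfies \eqref{eq:round} is persuasive. Its
expected welfare is $\sum_iV_i+\sum_jS_j$, where
\[
V_i=\sum_h\max_{0\le k\le m}\E\big[q_i(h\mid\omega)(v_k-r_{ik})\big],\qquad
S_j=\E\big[\theta_jR_j(y_j)-y_jv_j\big].
\]
Moreover $V_i\ge0$, and $\theta_jR_j(y_j)\ge y_jv_j$ in every scenario.
\end{enumerate}
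\end{lemma}

The prices are only an accounting device. No money changes hands.

\subsection{The loss under full information}

Fix a resource vector $\xi$, and take the hint system with one scenario $\xi$
and one hint per agent. Then \eqref{lp} is a minimum-cost flow problem. Let
$\hat a(\xi)$ be an integral optimal solution, found by a fixed deterministic
algorithm, and let $\hat n_j(\xi)$ be its loads. By Lemma~\ref{lem:lp},
$\hat a(\xi)$ is a Nash equilibrium when $\xi$ is common knowledge. Define
\[
\Wfull=\E\big[W(\theta,\hat a(\theta))\big],\qquad
D_j(\xi)=\xi_j\,d_j(\hat n_j(\xi)),\qquad
d_j(n)=\max_{k\in\{0,\dots,n\}}k\,\big(F_j(k)-F_j(n)\big).
\]
We call $D_j(\xi)$ the \emph{dissipated rent} at location $j$. It is the most
that a group of its occupants could gain if the others left.

\begin{lemma}\label{lem:full}
For every $\xi$, we have
$\max_aW(\xi,a)\le W(\xi,\hat a(\xi))+\sum_jD_j(\xi)$. Moreover,
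$d_j(\hat n_j(\xi))$ is nondecreasing in $\xi_j$ when the other coordinates
are fixed.
\end{lemma}

\subsection{Recovering the dissipated rent}

Let $\Omega=\{0,1\}^\ell$ with $\ell=\lceil\log_2(m+1)\rceil$, so that
$|\Omega|\le2m$. Let $\beta_j(\omega)$ be the inner product modulo $2$ of
$\omega$ with the binary expansion of $j\in[m]$. These expansions are
distinct and nonzero, so the bits $\beta_1,\dots,\beta_m$ are uniform and
pairwise independent.

Fix a parameter $\gamma\in(0,1)$. Any two resource vectors $\xi,\xi'$ define
a hint system on $\Omega$ as follows.
\begin{itemize}
\item The level $\theta_j(\omega)$ is $\xi_j$ if $\beta_j(\omega)=0$, and is
$\xi'_j$ otherwise.
\item Let $\varepsilon_j=1-\xi'_j/\xi_j$ if $\xi_j>\xi'_j$, and
$\varepsilon_j=0$ otherwise. Let $I_j=\{i:\hat a_i(\xi)=j\}$ for $j\in[m]$.
\item The hint of an agent in $I_j$ is the bit $\beta_j(\omega)$ with
probability $\gamma\varepsilon_j$, and is blank otherwise. The hint of an
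agent in no $I_j$ is always blank.
\end{itemize}
Let $\Whint(\xi,\xi')$ be the welfare that Lemma~\ref{lem:lp} gives for this
system, when \eqref{lp} is solved by a fixed deterministic algorithm.

\begin{algo}[parameters $\lambda,\gamma$]\label{alg}
On observing $\theta$:
\begin{enumerate}
\item With probability $\lambda$, recommend $\hat a(\theta)$ and stop.
\item Independently draw $\theta'\sim\mu$ and a uniform $\omega^*\in\Omega$.
For each $j$, set $(\xi_j,\xi'_j)=(\theta_j,\theta'_j)$ if
$\beta_j(\omega^*)=0$, and $(\xi_j,\xi'_j)=(\theta'_j,\theta_j)$ otherwise.
\item Solve \eqref{lp} for the hint system of $(\xi,\xi')$. This step does
not use $\omega^*$.
\item Round $X(\omega^*)$ as in \eqref{eq:round}, and privately recommend
$a_i$ to each agent $i$.
\end{enumerate}
\end{algo}

The exchange in Step~2 leaves no trace of $\omega^*$ in $(\xi,\xi')$. Given
this pair, the posterior on $\theta$ is therefore described exactly by at
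most $2m$ scenarios. This is why one sample suffices for exact
persuasiveness.

\begin{lemma}\label{lem:swap}
Algorithm~\ref{alg} is persuasive and runs in polynomial time. Its expected
welfare is $\lambda\Wfull+(1-\lambda)\,\E[\Whint(\xi,\xi')]$, where $\xi$ and
$\xi'$ are independent draws from $\mu$.
\end{lemma}

The next lemma is the main step. At each location, it shows that either the
hints preserve a share of the dissipated rent, or the location is crowded by
agents whose utility under full information is at least comparable.

\begin{lemma}\label{lem:core}
For all $\xi,\xi'$ the following hold.
\begin{enumerate}
\item[(a)] If $\gamma=1/7$, then
$\Whint(\xi,\xi')+\frac13W(\xi,\hat a(\xi))\ge
\frac2{147}\sum_j\varepsilon_j^2D_j(\xi)$.
\item[(b)] If $\gamma=1/2$ and $\xi,\xi'\in\{0,1\}^m$, then
$\Whint(\xi,\xi')+W(\xi,\hat a(\xi))\ge\frac18\sum_j\varepsilon_j^2D_j(\xi)$.
\end{enumerate}
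\end{lemma}

Dispersion appears when we average over the pair.

\begin{lemma}\label{lem:avg}
If $\xi,\xi'$ are independent draws from $\mu$, then
$\E[\varepsilon_j^2D_j(\xi)]\ge\frac12\kappa_j\,\E[D_j(\theta)]$. For binary
resources, $\E[\varepsilon_j^2D_j(\xi)]=\kappa_j\,\E[D_j(\theta)]$.
\end{lemma}

Together, these lemmas give our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:concave} and~\ref{as:indep}, for any $N$, $m$ and
moving costs, Algorithm~\ref{alg} with $(\lambda,\gamma)=(1/4,1/7)$ is
persuasive, runs in polynomial time, and uses at most one sample from $\mu$.
Its expected welfare is at least
\begin{equation}\label{eq:main}
\frac1{200}\Big(\Wfull+\sum_{j=1}^m\kappa_j\,\E[D_j(\theta)]\Big)
\;\ge\;\frac{\kappa}{200}\,\OPT .
\end{equation}
If all resource levels lie in $\{0,1\}$, the same holds for
$(\lambda,\gamma)=(1/2,1/2)$ with $18$ in place of $200$.
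\end{theorem}

\noindent\textbf{Remark.} The theorem also covers networks in which nobody can
stay out, but each agent $i$ has a home location $j$ with $r_{ij}=0$. By
\eqref{eq:obey}, such an agent is told to stay out only when $\theta_j=0$.
Telling her to stay home instead changes no agent's payoff from any action.

\medskip
The left side of \eqref{eq:main} credits each location with its own
dispersion. This lets us relax independence. Below, $\zeta$ is any finitely
valued random variable jointly distributed with $\theta$, such as a common
shock. It may be constant.

\begin{proposition}\label{prop:dependent}
Suppose that the locations can be divided into $\chi$ classes with the
following property. Given $\zeta$ and the levels outside any one class, the
levels in that class are independent, and each has dispersion at least
$\kappa_0$. Then some persuasive mechanism has expected welfare at least
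$\kappa_0\OPT/(200\chi)$.
\end{proposition}

For a Markov random field, the color classes of its graph have the required
conditional independence. Thus $\chi=2$ suffices on a grid and $\chi=4$ on a
planar graph.

\section{Upper Bounds and Public Signaling Mechanisms}\label{sec:limits}

\subsection{Dispersion limits every mechanism}

In the \emph{free-entry instance} with $N$ agents, only one location is
accessible. Its resource is split evenly, so $F(n)=1/n$, and every agent's
cost of reaching it is $N^{-1/2}$.

\begin{theorem}\label{thm:upper}
Let the accessible location $j$ have any finitely supported distribution with
positive mean. In the free-entry instance, every equilibrium of every
mechanism has expected welfare at most $(\kappa_j+o(1))\OPT$ as $N\to\infty$.
\end{theorem}

For a product prior $\mu$ that is not concentrated at zero, let $\rho(\mu)$ be
the infimum, over all instances with prior $\mu$ and $\OPT>0$, of the ratio
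of the best mechanism's welfare to $\OPT$. Theorems~\ref{thm:main}
and~\ref{thm:upper} give
\[
\kappa/200\;\le\;\rho(\mu)\;\le\;\kappa .
\]

\noindent\textbf{Remark.} In the binary two-location model of \cite{yif},
which is our case $m=1$, the upper bound is exact. Let
$\bar\mu=\Pr(\theta=1)$, sort the costs as $r_1\le\dots\le r_N$, and let $i^*$
be a first-best number of movers when $\theta=1$. Let $k$ be the largest
index with $\bar\mu F(k)\ge r_k$, or zero if there is none. Tell the first
$n=\max(i^*,k)$ agents to move exactly when $\theta=1$. They obey because
$F(n)\ge r_n$, and the others stay out because $\bar\mu F(n+1)<r_{n+1}$. If
$n=i^*$, the outcome is first best. Otherwise, the welfare when $\theta=1$ is
at least $(1-\bar\mu)R(n)\ge(1-\bar\mu)R(i^*)$. Hence
$\rho(\mu)=1-\bar\mu$.

\subsection{Public signals, correlated resources and unobserved costs}

Theorem~\ref{thm:main} uses private signals, independent resources and
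knowledge of the costs. None of the three can simply be dropped.

\begin{proposition}\label{prop:public}
In the setting of Theorem~\ref{thm:upper}, every equilibrium of every public
mechanism has expected welfare $O(N^{-1/2})\cdot\OPT$.
\end{proposition}

\begin{proposition}\label{prop:correlated}
Let $m\ge2$, and let $\theta_1=\dots=\theta_m$ be uniform on $\{0,1\}$, so
that $\kappa=1/2$. There is an instance with $N=m2^m$ agents in which every
equilibrium of every mechanism has expected welfare at most
$\frac{10}{m-1}\OPT$.
\end{proposition}

\begin{proposition}\label{prop:costs}
Let $m=1$, $F(n)=1/n$ and $N=2^K$ with $K\ge1$, and let $\theta$ be uniform on
$\{0,1\}$. Suppose that the costs are privately known, independent of each
other and of $\theta$, with $\Pr(r_i\le z)=z^K$ on $[0,1]$. If the signals do
not depend on the costs, then every equilibrium obtains at most a fraction
$2/(K+1)$ of the expected first-best welfare of a planner who knows the
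costs.
\end{proposition}

\section{Discussion}

With independent resources and known costs, the worst case over all networks
is within a constant factor of the worst case for a single accessible
location. In this sense the two-location model of \cite{yif} captures how
well information can substitute for prices. Spillovers between locations cost
only a constant factor.

We have not optimized the constants, and we do not know the exact value of
$\rho(\mu)$ for general networks. Our guarantee concerns the equilibrium in
which the agents follow their recommendations, and other equilibria may be
worse. When $\kappa$ is small, the first best is out of reach in the worst
case, and our results do not settle whether the optimal mechanism can be
efficiently approximated within a constant factor. Finally, our model has one
round. Agents who migrate repeatedly learn from what they find, so the
principal cannot keep them equally uncertain. Finding the analogue of
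dispersion for that setting is a natural next step.

\appendix
\section{Proofs}\label{ap:proofs}

We write $z^+=\max(z,0)$. We often use that $R_j(y)/y$ is nonincreasing on
$(0,\infty)$, which follows from concavity and $R_j(0)=0$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lp}}]
(a) Extend $G_j$ to negative arguments with slope $F_j(1)$. It is then finite
and concave on $\mathbb R$, and its superdifferential at $y\ge0$ is
$[F_j(\lfloor y\rfloor+1),F_j(\lceil y\rceil)]$. Each $y_j(\omega)$ is linear
in $x$. We apply the first-order optimality condition and the sum and chain
rules for finite concave functions \cite[Theorems 23.8, 23.9 and 27.4]{rock}.
They give numbers $f_j(\omega)$ satisfying \eqref{eq:f} such that $x$ also
maximizes the linear function
\[
x'\mapsto\sum_{i,h,j}x'_{ihj}\,\E\big[q_i(h\mid\omega)(v_j-r_{ij})\big]
\]
over the feasible set. This set is a product of simplices, so \eqref{eq:br}
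follows.

(b) By \eqref{eq:round} and \eqref{eq:f}, we always have
$F_j(n_j(a)+1)\le f_j\le F_j(n_j(a))$. So an agent who follows recommendation
$j$ receives at least $v_j-r_{ij}$, and by switching to $k\ne j$ she would
receive at most $v_k-r_{ik}$. Both statements also hold for action $0$. Since
prices depend only on $\omega$, the left side of \eqref{eq:obey} is at least
\[
\E\big[X_{ij}(\omega)(v_j-r_{ij}-v_k+r_{ik})\big]
=\sum_hx_{ihj}\,\E\big[q_i(h\mid\omega)(v_j-r_{ij}-v_k+r_{ik})\big],
\]
which is nonnegative by \eqref{eq:br}.

As $R_j$ is linear between consecutive integers, \eqref{eq:round} gives
$\E[R_j(n_j(a))\mid\omega]=R_j(y_j(\omega))$. The expected welfare is
therefore
\[
\sum_j\E\big[\theta_jR_j(y_j)-y_jv_j\big]
+\sum_{i,j}\E\big[X_{ij}(v_j-r_{ij})\big]=\sum_jS_j+\sum_iV_i ,
\]
again by \eqref{eq:br}. Taking $k=0$ shows that $V_i\ge0$. Finally,
$R_j(y_j)\ge y_jF_j(\lceil y_j\rceil)\ge y_jf_j$.
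\end{proof}

For the one-scenario system at $\xi$, we denote the quantities in
Lemma~\ref{lem:lp} by $\hat v_j$, $\hat V_i$ and $\hat S_j$. They satisfy
\begin{equation}\label{eq:ref}
\begin{gathered}
\xi_jF_j(\hat n_j+1)\le\hat v_j\le\xi_jF_j(\hat n_j),\qquad
\hat S_j=\hat n_j\big(\xi_jF_j(\hat n_j)-\hat v_j\big),\\
\hat V_i=\hat v_{\hat a_i}-r_{i\hat a_i}=\max_{0\le k\le m}(\hat v_k-r_{ik})\ge0,
\qquad W(\xi,\hat a(\xi))=\sum_i\hat V_i+\sum_j\hat S_j .
\end{gathered}
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:full}}]
Let $a$ be any profile, with loads $k_j$. By \eqref{eq:ref},
\[
W(\xi,a)\le\sum_i\hat V_i+\sum_jk_j\big(\xi_jF_j(k_j)-\hat v_j\big).
\]
If $k_j>\hat n_j$, the $j$th term of the last sum is nonpositive. Otherwise it
equals
\[
\xi_jk_j\big(F_j(k_j)-F_j(\hat n_j)\big)+k_j\big(\xi_jF_j(\hat n_j)-\hat v_j\big)
\le D_j(\xi)+\hat S_j .
\]
This proves the first claim.

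For the second, let $\tilde\xi$ agree with $\xi$ except that
$\tilde\xi_j>\xi_j$. Compare $\hat a(\xi)$ and $\hat a(\tilde\xi)$ in the two
programs and add the two optimality inequalities. This gives
\[
(\tilde\xi_j-\xi_j)\big(G_j(\hat n_j(\tilde\xi))-G_j(\hat n_j(\xi))\big)\ge0 .
\]
Since $G_j$ is strictly increasing, $\hat n_j(\tilde\xi)\ge\hat n_j(\xi)$. The
function $d_j$ is nondecreasing because $F_j$ is nonincreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:swap}}]
The $2m$ variables $\theta_j,\theta'_j$ are independent, and $\theta_j$ and
$\theta'_j$ have the same law. Hence, for each fixed value of $\omega^*$, the
pair $(\xi,\xi')$ has law $\mu\otimes\mu$. It follows that $\omega^*$ is
uniform given $(\xi,\xi')$. By construction, the true state is
$\theta(\omega^*)$.

So Lemma~\ref{lem:lp} applies conditionally on reaching Step~2 and on
$(\xi,\xi')$. It shows that \eqref{eq:obey} holds conditionally and that the
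conditional welfare is $\Whint(\xi,\xi')$. In Step~1, \eqref{eq:obey} holds
conditionally on $\theta$. Averaging gives persuasiveness and the welfare
formula. The algorithm solves one flow problem and at most one program
\eqref{lp} with at most $2m$ scenarios and three hints per agent, and then
rounds. This takes polynomial time.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:core}}]
Symbols with hats refer to full information at $\xi$, as in \eqref{eq:ref}.
Those without hats refer to the hint system of $(\xi,\xi')$, and all
expectations are over $\omega$. For each location $j\in[m]$, define the
nonnegative quantities
\[
U_j=\sum_{i\in I_j}V_i,\qquad
B_j=\sum_i\E[X_{ij}]\,\hat V_i,\qquad C_j=B_j+\hat S_j .
\]
The sets $I_j$ are disjoint and $\sum_{j\in[m]}X_{ij}\le1$. Hence
\[
\sum_j(U_j+S_j)\le\Whint(\xi,\xi'),\qquad\sum_jC_j\le W(\xi,\hat a(\xi)).
\]
It therefore suffices to show, for each $j$ with $\varepsilon_j>0$ and
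$D_j(\xi)>0$, that
\begin{equation}\label{eq:goal}
U_j+S_j+\tfrac13C_j\ge\tfrac2{147}\varepsilon_j^2D_j(\xi)\ \text{ in part (a)},
\qquad U_j+S_j+C_j\ge\tfrac18D_j(\xi)\ \text{ in part (b)}.
\end{equation}

Fix such a $j$, and drop the subscript where possible. Write
\[
H=\xi_j,\quad L=\xi'_j=(1-\varepsilon)H,\quad n=\hat n_j(\xi),\quad
\alpha=\gamma\varepsilon,\quad p=HF(n),\quad Z=v-p .
\]
Then $\hat v\le p$ and $C=B+n(p-\hat v)$. Since $D>0$, we have $n\ge2$. Call a
scenario \emph{high} if $\beta_j=0$ and \emph{low} otherwise. Let $\E_H$ and
$\E_L$ be the corresponding conditional expectations, and put $z_H=\E_H[Z]$
and $z_L=\E_L[Z]$.

The function $\varphi(u)=HR(u)-pu$ is concave on $[0,n]$, vanishes at both
ends, and has maximum $D$. Consequently
\begin{equation}\label{eq:tent}
\varphi(u)\ge\frac Dn\min(u,n-u)\ \text{ on }[0,n],
\qquad\text{and}\qquad D\le HR(n)=pn .
\end{equation}
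In a high scenario let $\sigma=HR(y)-yv\ge0$. Then $\E_H[\sigma]\le2S$, and
$Z+\sigma/y=\varphi(y)/y$ whenever $0<y\le n$.

\medskip\noindent\emph{Step 1: the agents in $I_j$.}
For $i\in I_j$, we have $r_{ij}\le\hat v\le p$ by \eqref{eq:ref}. In the
definition of $V_i$, consider only the actions $0$ and $j$. The blank hint
contributes at least $(1-\alpha)(\E Z)^+$, and the hint $\beta_j=0$
contributes at least $\frac\alpha2z_H^+$. Summing over $I_j$,
\begin{equation}\label{eq:U}
2U\ge(1-\alpha)n\,(z_H+z_L)^++\alpha n\,z_H^+ .
\end{equation}

\noindent\emph{Step 2: the uninformed load.}
The load $y$ is the sum of the terms $q_i(h\mid\omega)x_{ihj}$ over all pairs
$(i,h)$. The terms with $i\in I_j$ and $h$ not blank add up to at most
$\alpha n$. Let $b$ be the sum of the remaining terms. Each of them is
constant or is a function of a single bit $\beta_k$ with $k\ne j$. By pairwise
independence,
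\begin{equation}\label{eq:b}
b\le y\le b+\alpha n,\qquad\E_H[b]=\E_L[b]=:\bar b .
\end{equation}
For every pair $(i,h)$, \eqref{eq:br} gives
$x_{ihj}\E[q_i(h\mid\omega)(v-r_{ij})]\ge0$, and \eqref{eq:ref} gives
$\hat V_i\ge\hat v-r_{ij}$. Therefore
\[
x_{ihj}\,\E[q_i(h\mid\omega)]\,\hat V_i\ge
x_{ihj}\,\E\big[q_i(h\mid\omega)(\hat v-v)\big].
\]
The left sides are nonnegative and add up to $B$. Summing over all pairs, or
only over those that make up $b$, we get
\begin{equation}\label{eq:B}
B\ge\E[y(\hat v-v)],\qquad B\ge\E[b(\hat v-v)] .
\end{equation}

\noindent\emph{Step 3: a large uninformed load makes $C$ large.}
We claim that
\begin{equation}\label{eq:crowd}
C\ge b_0p-(1-\varepsilon/2)\,pn\qquad\text{whenever }0<b_0\le\min(\bar b,n).
\end{equation}
Since $f\le F(\lceil y\rceil)\le F(\lceil b\rceil)$, we have $bf\le R(b)$. By
\eqref{eq:b} and Jensen's inequality,
$\E[bv]\le\frac{H+L}2R(\bar b)=(1-\varepsilon/2)HR(\bar b)$. Also
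$(b_0/\bar b)R(\bar b)\le R(b_0)\le R(n)$. So \eqref{eq:B} and $B\ge0$ give
\[
B\ge\frac{b_0}{\bar b}B\ge b_0\hat v-(1-\varepsilon/2)\,pn .
\]
Adding $n(p-\hat v)\ge b_0(p-\hat v)$ proves \eqref{eq:crowd}.

\medskip\noindent\emph{Step 4: part (a).}
Here $\alpha=\varepsilon/7$. If $\bar b\ge(1-3\alpha)n$, take
$b_0=(1-3\alpha)n$ in \eqref{eq:crowd}. Then
$C\ge\varepsilon pn/14\ge\varepsilon D/14$, which implies \eqref{eq:goal}.

Otherwise $\bar b=(1-\Delta)n$ with $\Delta>3\alpha$. By \eqref{eq:b}, both
$\bar y_H=\E_H[y]$ and $\bar y_L=\E_L[y]$ lie in
$[(1-\Delta)n,(1-\Delta+\alpha)n]$. In particular $\E[y]\le n$, so
\eqref{eq:B} gives $C\ge\E[y(p-v)]$. That is,
\[
2C\ge-\E_H[yZ]-\E_L[yZ].
\]
By \eqref{eq:f}, $y(\omega)<y(\omega')$ implies $f(\omega)\ge f(\omega')$.
Thus $y$ and $Z=Lf-p$ are oppositely ordered on the low scenarios, and
Chebyshev's sum inequality gives $\E_L[yZ]\le\bar y_Lz_L$. It follows that
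\begin{equation}\label{eq:upper}
\begin{split}
\E_H[(n-y)Z]&\le nz_H+\bar y_Lz_L+2C\\
&=\bar y_L(z_H+z_L)+(n-\bar y_L)z_H+2C
\;\le\;\frac{2\Delta}\alpha U+2C .
\end{split}
\end{equation}
The last inequality uses \eqref{eq:U}, together with
$0\le\bar y_L\le(1-\alpha)n$, $0\le n-\bar y_L\le\Delta n$ and
$\Delta\ge\alpha$.

We next show that, in every high scenario,
\begin{equation}\label{eq:point}
(n-y)Z+3\sigma\ge D\,\big((1-y/n)^+\big)^2 .
\end{equation}
\begin{itemize}
\item If $y\ge n$, then $Z\le0$ by \eqref{eq:f}, so the left side is
nonnegative.
\item If $n/4\le y<n$, then $3\ge(n-y)/y$. The left side is then at least
$(n-y)\varphi(y)/y$, which is at least $D(n-y)^2/n^2$ by \eqref{eq:tent}.
\item If $y<n/4$, then $k=\lfloor y\rfloor+1\le\max(1,2y)\le n/2$. By
\eqref{eq:f} and \eqref{eq:tent}, $Z\ge\varphi(k)/k\ge D/n$. The left side is
then at least $D(1-y/n)$.
\end{itemize}
The right side of \eqref{eq:point} is convex in $y$, and
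$1-\bar y_H/n\ge\Delta-\alpha\ge2\Delta/3$. Applying $\E_H$ to
\eqref{eq:point}, and using Jensen's inequality, \eqref{eq:upper} and
$\Delta/\alpha\ge3$, we obtain
\[
\frac49\Delta^2D\le\frac{2\Delta}\alpha U+2C+6S
\le\frac{2\Delta}\alpha\Big(U+S+\frac C3\Big).
\]
Hence
$U+S+C/3\ge\frac29\alpha\Delta D\ge\frac23\alpha^2D=\frac2{147}\varepsilon^2D$.

\medskip\noindent\emph{Step 5: part (b).}
Here $H=1$, $L=0$, $\varepsilon=1$ and $\alpha=1/2$. If $\bar b>n$, then
\eqref{eq:crowd} with $b_0=n$ gives $C\ge pn/2\ge D/2$. Otherwise, since $v=0$
in low scenarios, \eqref{eq:B} and \eqref{eq:b} give
$C\ge\E[b(p-v)]=\frac12\E_H[b(p-Z)]$. Put $\nu=n/2$. By \eqref{eq:U} we have
$2U\ge\nu z_H$, so
\[
2(U+S+C)\ge\E_H[\Psi],\qquad\text{where }\Psi=(\nu-b)Z+\sigma+bp .
\]
It remains to check that $\Psi\ge D/4$ in every high scenario. Recall that
$p\ge D/n$.
\begin{itemize}
\item If $b\ge\nu$, then $f\le R(b)/b\le R(\nu)/\nu\le2p$. So $Z\le p$ and
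$\Psi\ge\nu p\ge D/2$.
\item If $b<\nu\le y$, then $n-y\ge\nu-b>0$ by \eqref{eq:b}. Using
$\nu-b\le y$ and \eqref{eq:tent},
\[
\Psi\ge(\nu-b)\frac{\varphi(y)}y+bp
\ge\frac Dn\Big(\frac{(\nu-b)^2}{2\nu}+b\Big)
=\frac Dn\cdot\frac{\nu^2+b^2}{2\nu}\ge\frac D4 .
\]
\item If $y<\nu$, then $k=\lfloor y\rfloor+1\le\lceil n/2\rceil\le2n/3$. So
$Z\ge\varphi(k)/k\ge D/(2n)$. As $b\le y<\nu$, this gives
$\Psi\ge\nu D/(2n)=D/4$.
\end{itemize}
This proves \eqref{eq:goal} in both parts.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:avg}}]
We may assume that $\E[\theta_j]>0$. Condition on $\xi_{-j}$, and write
$u=\xi_j$, $u'=\xi'_j$ and $g(u)=d_j(\hat n_j(u,\xi_{-j}))$. Then $u$ and $u'$
are independent copies of $\theta_j$, and $D_j(\xi)=ug(u)$. For $u>u'$,
\[
\varepsilon_j^2u=(u-u')^2/u\ge(\sqrt u-\sqrt{u'})^2 .
\]
By Lemma~\ref{lem:full}, the nonnegative function $g$ is nondecreasing. Since
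$u$ and $u'$ are exchangeable, it follows that
\[
\E[\varepsilon_j^2ug(u)]\ge\E\big[\ind\{u>u'\}(\sqrt u-\sqrt{u'})^2g(u)\big]
\ge\tfrac12\E\big[(\sqrt u-\sqrt{u'})^2g(u)\big].
\]
Let $M_1=\E\sqrt{\theta_j}$ and $M_2=\E[\theta_j]$. For each fixed $u$,
\[
\E_{u'}\big[(\sqrt u-\sqrt{u'})^2\big]=u-2M_1\sqrt u+M_2
=\kappa_ju+\frac{(M_1\sqrt u-M_2)^2}{M_2}\ge\kappa_ju .
\]
Averaging over $u$ and $\xi_{-j}$ proves the first claim. For binary
resources, $\varepsilon_j^2D_j(\xi)=\ind\{\xi'_j=0\}D_j(\xi)$ and
$\Pr(\xi'_j=0)=\kappa_j$, which proves the second.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Persuasiveness and the running time follow from Lemma~\ref{lem:swap}. Let
$\overline W$ be the expected welfare of the mechanism, and let
$Q=\sum_j\kappa_j\E[D_j(\theta)]$.

For $(\lambda,\gamma)=(1/4,1/7)$, Lemmas~\ref{lem:swap}, \ref{lem:core}(a)
and~\ref{lem:avg} give
\[
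\overline W=\frac34\,\E\Big[\Whint(\xi,\xi')+\frac13W(\xi,\hat a(\xi))\Big]
\ge\frac34\cdot\frac2{147}\cdot\frac Q2=\frac Q{196}.
\]
Also $\overline W\ge\Wfull/4$, because $\Whint\ge0$. Hence
$200\,\overline W\ge\Wfull+Q$.

For binary resources and $(\lambda,\gamma)=(1/2,1/2)$, the same argument with
Lemma~\ref{lem:core}(b) gives $\overline W\ge Q/16$ and
$\overline W\ge\Wfull/2$. Hence $18\,\overline W\ge\Wfull+Q$.

Finally, $\Wfull\ge0$ and $\kappa\le1$, so Lemma~\ref{lem:full} gives
$\Wfull+Q\ge\kappa\,\OPT$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dependent}}]
The principal observes $\zeta$, or draws it from its conditional law given
$\theta$. She picks a class uniformly at random. Given $\zeta$ and the levels
outside that class, the law of $\theta$ is a product distribution, with point
masses outside the class. She runs Algorithm~\ref{alg} with this law as the
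prior. Then \eqref{eq:obey} holds conditionally, and hence unconditionally.

The maps $\hat a$ and $D_j$ do not depend on the prior, and each location is
in the chosen class with probability $1/\chi$. Averaging the left side of
\eqref{eq:main}, the welfare is at least
$\frac1{200}\big(\Wfull+\frac{\kappa_0}\chi\sum_j\E[D_j(\theta)]\big)$. Now
apply Lemma~\ref{lem:full}, which holds for each state separately.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $r=N^{-1/2}$. Write $\theta$ and $n$ for the level and the load of the
accessible location, and $\overline W$ for the expected welfare in an
equilibrium. By always moving, each agent can secure $\E[\theta/(n+1)]-r$.
Since $\overline W\le\E[\theta]$,
\[
\E\Big[\frac\theta{n+1}\Big]\le r+\frac{\E[\theta]}N=r\,(1+r\,\E[\theta]).
\]
By Cauchy--Schwarz, $(\E\sqrt\theta)^2\le\E[\theta/(n+1)]\;\E[n+1]$. Therefore
\begin{equation}\label{eq:cs}
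\overline W\le\E[\theta]-r\,\E[n]
\le\E[\theta]+r-\frac{(\E\sqrt\theta)^2}{1+r\,\E[\theta]} .
\end{equation}
As $N\to\infty$, the right side tends to $\kappa_j\E[\theta]$, while
$\OPT=\E[(\theta-r)^+]$ tends to $\E[\theta]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:public}}]
After a public signal with posterior mean $t$, the agents play a possibly
mixed equilibrium of the game whose resource level is the constant $t$. By
\eqref{eq:cs} applied to that game, the conditional welfare is at most
$t+r-t/(1+rt)\le r(1+t^2)$. Here $t$ is bounded, $r=N^{-1/2}$, and $\OPT$
tends to $\E[\theta]>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:correlated}}]
Let $F_j(n)=1/n$ and $r_{ij}=r_j=2^{-j}$, and write $\theta$ for the common
level. Sending one agent to each location when $\theta=1$ shows that
$\OPT\ge(m-1)/2$.

Fix an equilibrium. Let $W_j$ be the expected total utility of the agents at
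$j$, and let $Y_j=r_j(n_j+1)$. Then
\begin{equation}\label{eq:Wj}
0\le W_j\le\E[\theta]-\E[Y_j]+r_j\le\tfrac12 ,
\end{equation}
where the first inequality is \eqref{eq:obey} with $k=0$. The total welfare
is at most $m/2$, and any agent can always move to a fixed location $k$. So
\begin{equation}\label{eq:blind}
\E\Big[\frac\theta{n_k+1}-r_k\Big]\le\frac m{2N}=\frac{r_m}2 .
\end{equation}
For $j\ge2$, sum \eqref{eq:obey} over all agents with $k=j-1$, and add
\eqref{eq:blind}. This gives
\[
2\,\E\Big[\theta\frac{Y_j}{Y_{j-1}}-Y_j\Big]
=\E\Big[(n_j+1)\Big(\frac\theta{n_{j-1}+1}-r_{j-1}\Big)\Big]
\le W_j+\frac{r_m}2 .
\]
Substitute $-\E[Y_j]\ge W_j-\E[\theta]-r_j$ from \eqref{eq:Wj}, and use
$1-z\le-\ln z$. We obtain
\[
W_j\le2\,\E\Big[\theta\Big(1-\frac{Y_j}{Y_{j-1}}\Big)\Big]+3r_j
\le2\,\E\big[\theta(\ln Y_{j-1}-\ln Y_j)\big]+3r_j .
\]
These bounds telescope. By \eqref{eq:Wj} we have $\E[Y_1]\le1$, so
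$\E[\theta\ln Y_1]\le\E[\theta(Y_1-1)]\le1/2$. By \eqref{eq:blind} we have
$\E[\theta/Y_m]\le3/2$, so $-\E[\theta\ln Y_m]\le\E[\theta(1/Y_m-1)]\le1$.
Including $W_1\le1/2$, we conclude that
$\sum_jW_j\le\frac12+1+2+\frac32=5$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:costs}}]
Fix an equilibrium and an agent. Given her signal, let $t\in[0,1]$ be her
expected payoff from the resource if she moves. By independence, $t$ does not
depend on her cost. She moves when her cost is below $t$. So she collects
$t^{K+1}$ from the resource in expectation, and her expected utility is
$\int_0^t(t-z)Kz^{K-1}\,dz=t^{K+1}/(K+1)$. Together the agents collect at most
$\E[\theta]=1/2$, so the welfare is at most $1/(2(K+1))$.

The variables $r_i^K$ are uniform on $[0,1]$, so Jensen's inequality gives
$\E[\min_ir_i]\le(N+1)^{-1/K}\le1/2$. A planner who sends the cheapest agent
when $\theta=1$ therefore obtains at least $1/4$.
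\end{proof}

\end{document}
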